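# Instability of Newton-Based Matrix Splitting Iteration Methods for a Family of Uniquely Solvable Absolute Value Equations Associated with Circular Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each half-aperture angle, we construct a matrix $A$ such that the equation $Ax-|x|=b$ over a product of three-dimensional circular cones has a unique solution for every $b$, while every one-step matrix splitting iteration is linearly unstable at the solution for a nonempty open set of right-hand sides. This set depends on the splitting. The same holds for explicit stationary splittings with any finite memory. For any number of steps and almost every choice of the parameter matrices, there are right-hand sides for which the iteration fails to converge to the solution from almost every initial vector. Nevertheless, an explicit choice of parameters makes the relaxation two-step Newton-based matrix splitting (RTNMS) iteration converge globally for all $b$. Thus its convergent parameters form a nonempty set of measure zero.

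**AMS subject classifications:** 65H10, 65F10, 90C33, 15B35

**Key words:** Absolute value equations, circular cone, matrix splitting method, instability, sign-nonsingular matrix.

## 1. Introduction

For $\theta\in(0,\pi/2)$, the circular cone with half-aperture angle $\theta$ is
$$
\mathscr L_\theta^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\}.
$$
Let $\mathscr L_\theta\subset\mathbb R^n$ be a Cartesian product of $r$ such cones. Write $x_+$ for the projection of $x$ onto $\mathscr L_\theta$, write $x_-$ for the projection of $-x$ onto the dual cone $\mathscr L_\theta^*$, and put $|x|=x_++x_-$. The generalized absolute value equation associated with circular cones (CCGAVE) is
$$
F(x):=Ax-B|x|-b=0. \tag{1.1}
$$
It was introduced by Miao, Yang and Hu [13] and is equivalent to a linear complementarity problem over $\mathscr L_\theta$. It contains the equations over second-order cones [6] and the classical equation with the componentwise absolute value (GAVE).

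Given nonsingular matrices $P_1,\dots,P_m$, the *$m$-step Newton-based matrix splitting iteration* is
$$
x^{(k+1)}=T_m\circ\cdots\circ T_1(x^{(k)}),\qquad T_j(x)=x-P_j^{-1}F(x). \tag{1.2}
$$
The case $m=1$ covers the Picard [15], modified Newton-type [18], shift splitting [11], Douglas-Rachford [4] and Newton-based matrix splitting [22, 23] methods. The case $m=2$, with $P_j=\varphi_jM_j+\Omega$, is the RTNMS method of Yu, Gao, Chen and Han [21]. They prove that (1.1) is uniquely solvable and that RTNMS converges, for all $b$ and $x^{(0)}$, provided that
$$
\delta:=\prod_{j=1}^2\big(\|I-P_j^{-1}A\|+\|P_j^{-1}B\|\big)<1,\qquad
\rho:=\|(P_1+P_2-A)^{-1}B\|<1. \tag{1.3}
$$
This is [21, Theorem 4.1], and [21, Theorem 4.3] is its one-step analogue.

If $\delta<1$, one of the two factors is less than one, and a Neumann series gives $\|A^{-1}B\|<1$. Other analyses, such as [4, 7, 8, 19], also rest on norm bounds or monotonicity. Since the matrices $P_j$ are arbitrary, one may hope that unique solvability alone guarantees a splitting that works for all $b$. Particular methods, such as the generalized Newton method, are known to fail on some uniquely solvable equations; see the discussion in [3]. We know of no earlier example that makes every one-step splitting unstable.

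We give such an example. For each $\theta$, including the second-order cone case $\theta=\pi/4$, we construct a matrix $A$, with $B=I$ and $r=4930$ cones of dimension three, having the following properties.

1. Equation (1.1) has a unique solution for every $b$ (Theorem 3.1).
2. Every one-step iteration, and every RTNMS iteration with $\rho<1$, is linearly unstable at the solution for a nonempty open set of $b$. The same holds for explicit stationary splittings with any finite memory (Corollary 4.1 and Theorem 4.2).
3. For every $m$ and all $(P_1,\dots,P_m)$ outside a proper algebraic set, there is a nonempty open set of $b$ for which (1.2) converges to the solution only from a null set of initial vectors (Corollary 4.2).
4. One explicit RTNMS iteration converges to the solution for all $b$ and $x^{(0)}$ (Theorem 5.1).

As in the theorems of [21], the parameters are chosen before $b$, and the bad right-hand sides depend on them. The solution of our example depends continuously, but not Lipschitz continuously, on $b$. The curvature of the cones is essential, because an argument of Fisher and Fuller [5] shows that no GAVE has both properties 1 and 2 (Remark 4.1).

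The construction uses two classical facts of qualitative matrix theory: a sign pattern whose cycles all give negative feedback is nonsingular [2], and a feedback cycle of length at least three can cause instability [14]. The main work is to find a pattern whose instability no preconditioner can remove. That periodic schemes can succeed where time-invariant ones fail is known in control theory [9]. Closer to our setting, Shugart and Altschuler [17] show that stepsizes of alternating sign make gradient descent-ascent converge where constant stepsizes do not. The parameters in property 4 combine this idea with the shifted skew-symmetric matrices of [1].

Section 2 collects properties of the absolute value. Section 3 constructs the example, and Section 4 proves the instability results. Section 5 gives the convergent RTNMS iteration, and Section 6 concludes.

**Notation.** We use $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the vector of ones, and $\mathbb C_+$ for the open right half-plane. Inequalities between vectors are componentwise. The submatrix of $E$ with rows in $S$ and columns in $S'$ is $E_{SS'}$. Paths and cycles in a digraph are directed and have no repeated vertices.

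## 2. Preliminaries

By Moreau's decomposition, $x=x_+-x_-$ is the only representation of $x$ as a difference of orthogonal vectors from $\mathscr L_\theta$ and $\mathscr L_\theta^*$. We call a pair $(d,q)=(x-y,|x|-|y|)$ a *secant*. The proof of [21, Lemma 2.1] gives
$$
\|d\|^2-\|q\|^2=4\big(\langle x_+,y_-\rangle+\langle x_-,y_+\rangle\big), \tag{2.1}
$$
where both inner products are nonnegative. In particular, $\|q\|\le\|d\|$.

**Lemma 2.1.** *If $(d,q)$ is a secant, then so is $(2d-q,2q-d)$.*

*Proof.* The vector $2x-|x|=x_+-3x_-$ has absolute value $x_++3x_-=2|x|-x$. Apply this to $x$ and $y$ and subtract. $\square$

In the next two lemmas the cone is $\mathscr L_\theta^3$. We use the orthonormal basis
$$
\mu_1=(\cos\theta,\sin\theta,0)^\intercal,\quad
\mu_2=(\sin\theta,-\cos\theta,0)^\intercal,\quad
\mu_3=(0,0,1)^\intercal.
$$
Here $\mu_1\in\mathscr L_\theta^3$ and $\mu_2\in(\mathscr L_\theta^3)^*$, and every vector of $\mathscr L_\theta^3$ orthogonal to $\mu_2$ is a multiple of $\mu_1$. Define the orthogonal unit vectors
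$$
g=(\mu_3+\mu_2)/\sqrt2,\qquad \tilde g=(\mu_3-\mu_2)/\sqrt2 .
$$

**Lemma 2.2.** *If $u\in\mathbb R$ and $(ug,q)$ is a secant, then $\langle\tilde g,q\rangle=(1-w)u$ for some $w>0$. The same holds with $g$ and $\tilde g$ interchanged.*

*Proof.* If $u=0$, then $q=0$ and any $w$ will do. Suppose that $u\ne0$ and $\langle\tilde g,q\rangle/u\ge1$. Since $\|q\|\le|u|$, we have $q=u\tilde g$, and both inner products in (2.1) vanish. Thus $x_+$ and $y_+$ are orthogonal to both $x_-$ and $y_-$. Moreover,
$$
x_+-y_+=u\mu_3/\sqrt2,\qquad x_--y_-=-u\mu_2/\sqrt2 .
$$
By the second identity, $x_+$ and $y_+$ are orthogonal to $\mu_2$, so they are multiples of $\mu_1$. This contradicts the first identity. Interchanging $g$ and $\tilde g$ only changes the sign in the second identity. $\square$

By the explicit formula [21, (2.3)], the absolute value is real analytic away from the boundaries of $\mathscr L_\theta^3$ and $-(\mathscr L_\theta^3)^*$. We call the points off these boundaries *smooth*.

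**Lemma 2.3.** *For each $t\in(-1,1)$, the matrix*
$$
\Lambda(t)=\mu_1\mu_1^\intercal-\mu_2\mu_2^\intercal+t\mu_3\mu_3^\intercal
$$
*is the Jacobian of $|\cdot|$ at a smooth point.*

*Proof.* For $a,c>0$, the point $x=a\mu_1-c\mu_2$ is smooth and $|x|=a\mu_1+c\mu_2$. Hence the Jacobian fixes $\mu_1$ and reverses $\mu_2$. Take $a=(1+t)/\sin\theta$ and $c=(1-t)/\cos\theta$. The last two coordinates of $x$ and $|x|$ are then $(2,0)$ and $(2t,0)$. The absolute value commutes with rotations about the axis. Differentiating along these rotations shows that the Jacobian maps $2\mu_3$ to $2t\mu_3$. $\square$

We also need a result on matchings.

**Theorem 2.1** (cf. Little [12]). *Suppose that every edge of a finite connected graph belongs to a perfect matching. Then any two distinct edges lie on a cycle whose edge set is the symmetric difference of two perfect matchings.*

## 3. Construction of the Example

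Let $G$ be a digraph without loops whose arcs $e$ carry signs $\sigma_e=\pm1$. The sign of a path or cycle is the product of the signs of its arcs. The *positions* of $G$ are its arcs $(i,j)$ and all diagonal pairs $(i,i)$. Put $\varepsilon_e=-\sigma_e$ for arcs and $\varepsilon_e=1$ for diagonal pairs. For a vector $w$ of weights indexed by the positions, let $K_G(w)$ be the matrix with entry $\varepsilon_ew_e$ in each position $e$ and zeros elsewhere.

In the expansion of $\det K_G(w)$, a cycle of sign $\sigma$ contributes $-\sigma$ times the product of its weights. Therefore, as in [2],
$$
\det K_G(w)>0\quad\text{if } w>0 \text{ and all cycles of } G \text{ are negative}. \tag{3.1}
$$

Let $\Gamma$ have the vertices $(j,a)\in\mathbb Z_{20}\times\{-1,0,1\}$, where $j$ is the *layer* and $a$ is the *height*. Its 100 arcs are
$$
\begin{aligned}
&(j,a)\to(j+1,a) &&\text{for all } j,a,\\
&(j,a)\to(j+1,a-1) &&\text{for } j \text{ even},\ a\ge0,\\
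&(j,a)\to(j+1,a+1) &&\text{for } j \text{ odd},\ a\le0.
\end{aligned}
$$
The arcs from layer 19 to layer 0 are negative, and all others are positive. The five vertices $(4i,0)$ are called *terminals*. They lie on the *middle cycle*, which consists of the vertices of height zero. Clearly, $\Gamma$ is strongly connected.

**Lemma 3.1.** *All cycles of $\Gamma$ are negative. From any terminal to any other there are paths of both signs.*

*Proof.* Two arcs leaving the same layer, with distinct tails and distinct heads, preserve the order of heights. Following a cycle for 20 steps therefore induces an increasing permutation of its vertices in layer 0. This permutation is the identity, so the cycle has length 20 and is negative.

The middle cycle leads from one terminal to another in $l\in\{4,8,12,16\}$ steps. A second route has the following heights.

| step | $0$ | $1,\dots,l+1$ | $l+2,\ l+3$ | $l+4,\dots,l+18$ | $l+19,\ l+20$ |
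|---|---|---|---|---|---|
| height | $0$ | $-1$ | $0$ | $1$ | $0$ |

It descends only from even layers and ascends only from odd layers. The steps at any one height are distinct modulo 20, so it is a path. Its length is $l+20$, so it has one more negative arc than the first path. $\square$

For a signed digraph $G$ with a distinguished root, form $\Gamma[G]$ from $\Gamma$ and five disjoint copies of $G$ by identifying their roots with the five terminals. The root of $\Gamma[G]$ is the terminal $(0,0)$. Let $G_0$ be a single vertex and put
$$
G_1=\Gamma[G_0]=\Gamma,\qquad G_2=\Gamma[G_1],\qquad G_3=\Gamma[G_2].
$$
These digraphs are strongly connected. Each of their cycles lies in one copy of $\Gamma$, so (3.1) applies to them.

The digraph $G_3$ has $\nu=1830$ vertices and 3100 arcs. Let $\mathcal E$ be the set of its $r=4930$ positions, and write $K=K_{G_3}$ and $K_1=K(\mathbf 1)$. Take one cone $\mathscr L_\theta^3$ for each $e\in\mathcal E$, so that $n=14790$. Define $U,W\in\mathbb R^{n\times\nu}$ blockwise by
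$$
(Uu)_e=u_jg,\qquad (Wu)_e=\varepsilon_eu_i\tilde g,\qquad e=(i,j)\in\mathcal E .
$$
The example is
$$
C=UK_1^{-1}W^\intercal,\qquad A=2I-3C,\qquad B=I. \tag{3.2}
$$
Since $g\perp\tilde g$, we have $W^\intercal U=0$ and $C^2=0$. Except in Remark 4.1, the matrices $A$ and $B$ are from now on those of (3.2).

**Theorem 3.1.** *The maps $\Phi(x)=Ax-|x|$ and $\tilde\Phi(x)=A^\intercal x-|x|$ are homeomorphisms of $\mathbb R^n$. In particular, (1.1) with the data (3.2) has a unique solution for every $b$.*

*Proof.* Let $(d,q)$ be a secant with $Ad=q$. By Lemma 2.1, $(d',q')=(2d-q,2q-d)$ is a secant. We have $d'=3Cd$, so $Cd'=0$. As $3d=2d'+q'$, it follows that
$$
d'=Cq'=Uu,\qquad\text{where}\quad K_1u=W^\intercal q'.
$$
Lemma 2.2, applied to each block, gives $w>0$ with $\langle\tilde g,q'_e\rangle=(1-w_e)u_j$ for $e=(i,j)$. Hence $W^\intercal q'=(K_1-K(w))u$, that is, $K(w)u=0$. By (3.1), $u=0$. Therefore $d'=0$, $q'=0$ and $d=0$, so $\Phi$ is injective.

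For $\tilde\Phi$, the same computation gives $d'=Wu$ with $K_1^\intercal u=U^\intercal q'$. The second part of Lemma 2.2 yields $U^\intercal q'=(K_1-K(w))^\intercal u$ for some $w>0$, and again $u=0$.

By invariance of domain, both maps are open. They are positively homogeneous and their images contain a neighbourhood of zero, so they are onto. $\square$

Let $\mathscr S$ be the set of $x\in\mathbb R^n$ all of whose blocks are smooth. It is open, has full measure and has finitely many connected components. For $w\in[0,1]^{\mathcal E}$, and also for all $w$ near zero, put
$$
V(w)=\operatorname{blkdiag}\Big(\Lambda\Big(\frac{3-4w_e}{3-2w_e}\Big)\Big)_{e\in\mathcal E},\qquad J(w)=A-V(w),\qquad J_0=J(0).
$$
By Lemma 2.3, $J(w)$ is the Jacobian of $\Phi$ at a point of $\mathscr S$ whenever $w\in(0,1)^{\mathcal E}$.

The matrix $\tilde V=(2V-I)(2I-V)^{-1}$ has the blocks $\Lambda(1-2w_e)$, and $\tilde g^\intercal\Lambda(1-2w_e)g=1-w_e$. Together with $C^2=0$, this gives
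$$
(I+2C)J(w)=(I-C\tilde V(w))(2I-V(w)),\qquad W^\intercal\tilde V(w)U=K_1-K(w). \tag{3.3}
$$

**Remark 3.1.** By (3.3), $\det(I-C\tilde V(w))=\det K(w)/\det K_1$. Hence $J_0$ is a singular limit of Jacobians of $\Phi$, and $\Phi^{-1}$ is not Lipschitz continuous.

## 4. Instability Analysis

We call an iteration *unstable* at a solution $x^*\in\mathscr S$ if the Jacobian of its iteration map at the corresponding fixed point has spectral radius greater than one. For (1.2), this excludes any estimate $\|x^{(k)}-x^*\|\le c\|x^{(0)}-x^*\|$ valid for all $k$ and all $x^{(0)}$ near $x^*$. Indeed, such an estimate would bound the powers of the Jacobian.

We first study linear perturbations of $K_G(w)$. A real matrix $E$ is *admissible* for $G$ if
$$
\det(K_G(w)+zE)\ne0\quad\text{for all } w>0,\ z\in\mathbb C_+ .
$$

**Lemma 4.1.** *Let $E$ be admissible for $G$.*

*(i) Let $\hat E$ be obtained from $E$ by replacing some rows and columns with zeros, and let $w\ge0$. Then the polynomial $\det(K_G(w)+z\hat E)$ is identically zero or has no zero in $\mathbb C_+$.*

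*(ii) If $i\ne j$ and there are paths of both signs from $j$ to $i$, then $E_{ij}=0$.*

*Proof.* For positive diagonal matrices $D_1,D_2$ and $w>0$, we have
$$
K_G(w)+zD_1ED_2=D_1(K_G(w')+zE)D_2
$$
with some $w'>0$. Statement (i) follows by taking limits and applying Hurwitz's theorem.

For (ii), retain only the entry $E_{ij}$. Give weight one to the diagonal and to the arcs of a path of sign $\sigma$ from $j$ to $i$, and weight zero to the other arcs. The determinant in (i) is $1+\sigma E_{ij}z$. If $E_{ij}\ne0$, it has a positive zero for one of the two signs. $\square$

**Lemma 4.2.** *Let $G$ be rooted and strongly connected, and let $E$ be admissible for $\Gamma[G]$. Then $E_{SS}=0$ for the vertex set $S$ of one of the five copies of $G$.*

*Proof.* Suppose instead that each copy $S_p$, with root $v_p$, contains vertices $i_p,j_p$ such that $E_{i_pj_p}\ne0$. Given weights on this copy, let $X_p(z)$ be its matrix $K_G(w)$ with $zE_{i_pj_p}$ added to the entry $(i_p,j_p)$. Let $\alpha_p(z)=\det X_p(z)$, and let $\beta_p(z)$ be the minor obtained by deleting row and column $v_p$. An empty minor equals one.

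We claim that, for suitable nonnegative weights, one of $\alpha_p,\beta_p$ is a nonzero constant and the other is a nonzero multiple of $z$. If $i_p=j_p=v_p$, give weight one to the other diagonal positions and zero to all remaining positions.

Otherwise, consider the bipartite graph on the rows and columns in $S_p$ whose edges are the positions of the copy together with $(i_p,j_p)$. It is connected, and its diagonal edges form a perfect matching. Any other edge $(i,j)$ extends to a perfect matching by a path from $j$ to $i$ and the remaining diagonal edges. By Theorem 2.1, there are perfect matchings $M\ni(v_p,v_p)$ and $M'$ whose symmetric difference is one cycle through $(v_p,v_p)$ and $(i_p,j_p)$. These are the only perfect matchings contained in $M\cup M'$.

Give weight one to the edges of $M\cup M'$ other than $(v_p,v_p)$ and $(i_p,j_p)$, and zero to all other positions. Then $\alpha_p$ has exactly one nonzero term, coming from $M'$, and $\beta_p$ has exactly one, coming from $M$. Exactly one of the two matchings contains $(i_p,j_p)$. This proves the claim.

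Among the five copies, three have the factor $z$ in the same one of the two polynomials. Number them $1,2,3$, and retain only the rows $i_1,i_2,i_3$ and the columns $j_1,j_2,j_3$ of $E$. By Lemma 3.1, vertices in different copies are joined by paths of both signs. Hence, by Lemma 4.1(ii), the only nonzero entries of the resulting matrix $\hat E$ are $E_{i_pj_p}$, $p=1,2,3$.

Use the weights of the claim on these three copies. Give weight one to the arcs of the middle cycle and to the diagonal positions outside the three copies, and weight zero to all other arcs. A nonzero term of the determinant uses either none or all of the arcs of the middle cycle. Thus
$$
\det(K_{\Gamma[G]}(w)+z\hat E)=\alpha_1\alpha_2\alpha_3+\beta_1\beta_2\beta_3=c_1z^3+c_2,\qquad c_1c_2\ne0 .
$$
One of the three zeros lies in $\mathbb C_+$, contrary to Lemma 4.1(i). $\square$

**Lemma 4.3.** *If $E$ is admissible for $G_3$, then there is a vertex set $R$ inducing a copy of $G_1$ such that all rows and columns of $E$ indexed by $R$ are zero.*

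*Proof.* By Lemma 4.2, $E_{SS}=0$ for one of the attached copies $S$ of $G_2=\Gamma[G_1]$. Let $R\subset S$ be a copy of $G_1$ attached at a terminal other than the root of $S$.

For $j\notin S$ and $i\in R$, join three paths: from $j$ to the root of $S$, from there to the root of $R$, and from there to $i$. The two roots are cut vertices, so the result is a path. By Lemma 3.1, its middle part can have either sign. The same argument gives paths of both signs from $i$ to $j$. Lemma 4.1(ii) yields $E_{ij}=E_{ji}=0$. $\square$

The next lemma is the main step. For a stable perturbation of $K(w)$ in a parameter $s$, the preceding lemmas remove the terms of orders $s$ and $s^2$ at some vertex. Harnack's inequality shows that this is impossible.

**Lemma 4.4.** *Let $\Sigma(s,w)$ be a $\nu\times\nu$ matrix of real rational functions, regular at $(0,0)$, with $\Sigma(0,w)=K(w)$. Let $h(s,w)$ be a real polynomial that vanishes at all zeros of $\det\Sigma$ in a neighbourhood of $(0,0)$ in $\mathbb C\times\mathbb R^{\mathcal E}$. Then $h$ has a zero in $\mathbb C_+\times[0,1]^{\mathcal E}$.*

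*Proof.* Suppose not. Then $\Sigma(s,w)$ is nonsingular for all small $s\in\mathbb C_+$ and small $w\ge0$. There are real matrices $E,E'$ such that
$$
\Sigma(s,w)=K(w)+sE+s^2E'+O(|s|^3+|s|\,\|w\|). \tag{4.1}
$$

*Step 1: the first-order term.* For fixed $w>0$, we have $\epsilon^{-1}\Sigma(\epsilon z,\epsilon w)\to K(w)+zE$ as $\epsilon\downarrow0$, locally uniformly in $z$. The determinant of the limit is nonzero at $z=0$ by (3.1). By Hurwitz's theorem, $E$ is admissible for $G_3$. Let $R$ be given by Lemma 4.3.

*Step 2: the second-order term.* Let $S\subseteq R$ be nonempty, let $\bar S$ be its complement among all vertices, and put $\gamma=1/(2\nu)$. Given real weights $\hat w$ on the positions in $S\times S$, take
$$
s=\epsilon z,\qquad
w_e=\begin{cases}\epsilon^2\hat w_e,& e\in S\times S,\\ \epsilon^{1+\gamma},& e=(i,i),\ i\in\bar S,\\ 0,&\text{otherwise.}\end{cases} \tag{4.2}
$$
The following estimates are uniform for bounded $\hat w$ and for $z$ in compact subsets of $\mathbb C_+$. The rows and columns of $E$ indexed by $S$ vanish, so (4.1) gives
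$$
\begin{aligned}
\Sigma_{SS}&=\epsilon^2\big(K_S(\hat w)+z^2E'_{SS}\big)+O(\epsilon^{2+\gamma}),\\
\Sigma_{S\bar S},\ \Sigma_{\bar SS}&=O(\epsilon^2),\\
\Sigma_{\bar S\bar S}&=\epsilon\big(\epsilon^\gamma I+zE_{\bar S\bar S}\big)+O(\epsilon^2).
\end{aligned}
$$
Here $K_S$ is the matrix of the digraph induced by $S$.

The resolvent of $E_{\bar S\bar S}$ has at most a pole of order $\nu$ at zero. Hence $(\epsilon^\gamma I+zE_{\bar S\bar S})^{-1}=O(\epsilon^{-1/2})$. For small $\epsilon$, a Neumann series shows that $\Sigma_{\bar S\bar S}$ is invertible, with inverse $O(\epsilon^{-3/2})$. Consequently,
$$
\epsilon^{-2}\big(\Sigma_{SS}-\Sigma_{S\bar S}\Sigma_{\bar S\bar S}^{-1}\Sigma_{\bar SS}\big)\longrightarrow K_S(\hat w)+z^2E'_{SS}. \tag{4.3}
$$

Take $S=R$ and $\hat w>0$. By (3.1) and Hurwitz's theorem, the limit is nonsingular for all $z\in\mathbb C_+$. The values $z^2$ cover $\mathbb C_+$, so $E'_{RR}$ is admissible for $G_1=\Gamma[G_0]$. Lemma 4.2 gives a vertex $v\in R$ with $E'_{vv}=0$.

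Now take $S=\{v\}$ and $z=1$. The left-hand side of (4.3) is a real continuous function of the scalar $\hat w\in[-1,1]$, and it converges uniformly to $\hat w$. Hence it has a zero $\hat w_\epsilon\to0$. Write $w=(w_{vv},w')$. For all small $\epsilon$ we have found
$$
h(\epsilon,\tau_\epsilon,w'_\epsilon)=0,\qquad \tau_\epsilon=\epsilon^2\hat w_\epsilon=o(\epsilon^2),\qquad 0\le w'_\epsilon\le\mathbf 1, \tag{4.4}
$$
where $\tau_\epsilon$ is real and $w'_\epsilon$ is given by (4.2).

*Step 3: Harnack's inequality.* Let $\kappa\ge1$ be an integer bounding the degree of $h$ in $w_{vv}$. For $s\in\mathbb C_+$ and $0\le w'\le\mathbf 1$, consider the polynomial
$$
\omega\longmapsto(1+\omega)^\kappa\,h\Big(s,\frac{\omega}{1+\omega},w'\Big).
$$
Its coefficient of $\omega^\kappa$ is $h(s,1,w')\ne0$. By assumption, its roots $\omega_1,\dots,\omega_\kappa$ avoid $[0,\infty)$. Using the principal square root, define
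$$
u(s,w')=\sum_{j=1}^\kappa\operatorname{Re}\,(-\omega_j)^{-1/2}.
$$
Every summand is positive. Writing $\sum_j(-\omega_j)^{-1/2}$ as a contour integral around the roots shows that $u$ is jointly continuous and is harmonic in $s$.

Let $c$ be the maximum of $u(1,w')$ over the cube $0\le w'\le\mathbf 1$. Harnack's inequality in $\mathbb C_+$ gives
$$
u(\epsilon,w')\le u(1,w')/\epsilon\le c/\epsilon,\qquad 0<\epsilon\le1 .
$$
By (4.4), one of the roots at $(\epsilon,w'_\epsilon)$ is $\tau_\epsilon/(1-\tau_\epsilon)$. It is real, hence negative, and it is $o(\epsilon^2)$. Therefore $\epsilon\,u(\epsilon,w'_\epsilon)\to\infty$, which is a contradiction. $\square$

We now transfer this lemma to the Jacobians of $\Phi$.

**Lemma 4.5.** *Let $\mathscr M(s,X)$ and $Q(X)$ be $n\times n$ matrices whose entries are real polynomials in $s$ and the entries of $X$, with $Q$ independent of $s$. Assume that*

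*(a) $\mathscr M(0,X)=Q(X)X$ and $Q(J_0)$ is nonsingular;*

*(b) $\det\mathscr M(\cdot,J(w))\not\equiv0$ for every $w\in[0,1]^{\mathcal E}$.*

*Then $\det\mathscr M(\cdot,\Phi'(x^*))$ has a zero in $\mathbb C_+$ for all $x^*$ in a nonempty open subset of $\mathscr S$.*

*Proof.* By (a) and (3.3),
$$
(I+2C)\,Q(J(w))^{-1}\mathscr M(s,J(w))\,(2I-V(w))^{-1}=I-C\tilde V(w)+sZ(s,w),
$$
where $Z$ is real rational and regular at $(0,0)$. Near this point, the determinant of the right-hand side equals $\det(I+sZ)\det\Sigma/\det K_1$, where
$$
\Sigma(s,w)=K_1-W^\intercal\tilde V(w)(I+sZ(s,w))^{-1}U .
$$
By (3.3), $\Sigma(0,w)=K(w)$.

Multiplying $\det\mathscr M(s,J(w))$ by a sufficiently high power of $\prod_e(3-2w_e)$ gives a polynomial $h$ as in Lemma 4.4. Hence $\det\mathscr M(\cdot,J(w))$ has a zero in $\mathbb C_+$ for some $w\in[0,1]^{\mathcal E}$. By (b) and Rouché's theorem, so does $\det\mathscr M(\cdot,X)$ for all $X$ near $J(w)$. The conclusion follows because $J(w)$ is a limit of Jacobians at points of $\mathscr S$ and $\Phi'$ is continuous on $\mathscr S$. $\square$

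For the iteration (1.2), define
$$
Q(X)=\sum_{j=1}^m(I-P_m^{-1}X)\cdots(I-P_{j+1}^{-1}X)P_j^{-1}, \tag{4.5}
$$
where the term with $j=m$ is $P_m^{-1}$.

**Theorem 4.1.** *Consider (1.1) with the data (3.2). Let $m\ge1$, and let $P_1,\dots,P_m$ be real nonsingular matrices for which the matrix $Q(J_0)$ given by (4.5) is nonsingular. Then (1.2) is unstable at the solution for a nonempty open set of right-hand sides $b$.*

*Proof.* Let $x^*\in\mathscr S$, $b=\Phi(x^*)$ and $X=\Phi'(x^*)$. Each $T_j$ fixes $x^*$, so the Jacobian of the iteration map is
$$
(I-P_m^{-1}X)\cdots(I-P_1^{-1}X)=I-Q(X)X .
$$
Apply Lemma 4.5 to $\mathscr M(s,X)=sI+Q(X)X$, whose determinant is monic in $s$. A zero $s\in\mathbb C_+$ gives the eigenvalue $1+s$, and $|1+s|>1$. By Theorem 3.1, $\Phi$ maps the resulting open set of solutions onto an open set of right-hand sides. $\square$

**Corollary 4.1.** *For the data (3.2), the conclusion of Theorem 4.1 holds for every one-step iteration (1.2) and for every RTNMS iteration with $\det(P_1+P_2-J_0)\ne0$. In particular, it holds for every RTNMS iteration with $\rho<1$ in (1.3).*

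*Proof.* For $m=1$ we have $Q=P_1^{-1}$. For $m=2$ we have $Q(J_0)=P_2^{-1}(P_1+P_2-J_0)P_1^{-1}$. Since $\|V(0)\|=1$, the matrix $P_1+P_2-J_0=(P_1+P_2-A)+V(0)$ is nonsingular when $\rho<1$. $\square$

The passage from instability to nonconvergence in the next corollary follows the argument of Lee et al. [10].

**Corollary 4.2.** *Consider the data (3.2) and fix $m\ge1$. For all tuples $(P_1,\dots,P_m)$ outside a proper algebraic set, there is a nonempty open set of $b$ for which (1.2) converges to the solution only from a set of initial vectors of Lebesgue measure zero.*

*Proof.* The rational function $\det Q(J_0)$ of the parameters is not identically zero, since $P_1=\dots=P_m=\epsilon^{-1}I$ gives $Q(J_0)=m\epsilon I+O(\epsilon^2)$. Choose one point $\xi$ in each component of $\mathscr S$. Exclude the tuples for which some $P_j$, some $P_j-\Phi'(\xi)$, or $Q(J_0)$ is singular. They lie in a proper algebraic set.

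For any other tuple, analyticity shows that all $T_j$ are local diffeomorphisms on an open set $\mathscr S'\subseteq\mathscr S$ of full measure, independent of $b$. Hence preimages of null sets under $T=T_m\circ\cdots\circ T_1$ are null. By Theorem 4.1, the unstable solutions $x^*\in\mathscr S'$ contain a nonempty open set, and its image under $\Phi$ is open.

Fix such an $x^*$. We use the centre-stable manifold theorem [16, Theorem III.7] in the following form. If the Jacobian of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one, then the points whose forward orbits stay in a sufficiently small neighbourhood lie on a $C^1$ disc $\mathscr D$ of dimension less than $n$. Every initial vector whose orbit converges to $x^*$ therefore belongs to the null set $\bigcup_{k\ge0}T^{-k}(\mathscr D)$. $\square$

Using earlier iterates does not help either. A *stationary splitting with memory $\ell$* has the form
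$$
\sum_{j=0}^{\ell}\big(A_jx^{(k+1-j)}-B_j|x^{(k+1-j)}|\big)=b,\qquad \sum_{j=0}^\ell A_j=A,\quad\sum_{j=0}^\ell B_j=B, \tag{4.6}
$$
with real matrices $A_j,B_j$. Its iteration map acts on $(\mathbb R^n)^\ell$. We call it *explicit* if $B_0=0$ and $A_0$ is nonsingular. Examples are one-step splittings with constant momentum, double splittings, and the SOR-like method [8] after elimination of its auxiliary variable.

**Theorem 4.2.** *Consider the data (3.2). Suppose that (4.6) is explicit or, more generally, that $x\mapsto A_0x-B_0|x|$ is a bijection with a Lipschitz continuous inverse. Then (4.6) is unstable at the solution for a nonempty open set of right-hand sides $b$.*

*Proof.* Put
$$
\mathscr M(s,X)=\sum_{j=0}^\ell(1+s)^{\ell-j}\big(A_j-B_j(A-X)\big),
$$
so that $\mathscr M(0,X)=X$. By assumption, the leading coefficient $A_0-B_0(A-X)$ has a uniformly bounded inverse for $X=\Phi'(x)$, $x\in\mathscr S$. It is therefore also nonsingular for $X=J(w)$, $w\in[0,1]^{\mathcal E}$. Thus Lemma 4.5 applies with $Q=I$.

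For a solution $x^*\in\mathscr S$, the implicit function theorem shows that the iteration map is smooth near $(x^*,\dots,x^*)$. Its Jacobian there is a block companion matrix. The eigenvalues are the numbers $1+s$ with $\det\mathscr M(s,\Phi'(x^*))=0$, and we conclude as in Theorem 4.1. $\square$

**Remark 4.1.** There is no such example for the componentwise absolute value. Suppose that a GAVE is uniquely solvable for all $b$. Then $A-BD$ is nonsingular for all diagonal $D$ with entries in $[-1,1]$ [20], so all these determinants have the same sign.

Let $D$ have diagonal entries $\pm1$, and let $\Delta_j$ be the $j$-th leading principal minor of $(A-B)^{-1}(A-BD)$, with $\Delta_0=1$. Then $\Delta_j=\det(A-BD')/\det(A-B)>0$, where $D'$ is obtained by replacing the last $n-j$ diagonal entries of $D$ with ones. Following [5], take
$$
P^{-1}=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)(A-B)^{-1}.
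$$
The eigenvalues of $P^{-1}(A-BD)$ are $\epsilon^j(\Delta_j/\Delta_{j-1}+o(1))$, $j=1,\dots,n$. For small $\epsilon>0$, all $2^n$ matrices $I-P^{-1}(A-BD)$ therefore have spectral radius less than one.

## 5. A Convergent RTNMS Iteration

We show that the exceptional set in Corollary 4.2 cannot be removed for $m=2$. In the notation of [21], choose
$$
\varphi_1=\varphi_2=1,\qquad \Omega=\tfrac12(A-A^\intercal),\qquad M_1=\alpha I,\qquad M_2=-\alpha I,\qquad \alpha>L:=\|A\|+1. \tag{5.1}
$$
The matrices $P_1=\Omega+\alpha I$ and $P_2=\Omega-\alpha I$ are nonsingular because $\Omega$ is skew-symmetric. This choice is exceptional, since $P_1+P_2-J_0=-J_0^\intercal$ is singular by Remark 3.1.

**Theorem 5.1.** *For the data (3.2), the RTNMS iteration with the parameters (5.1) converges to the solution of (1.1) for every $b$ and every initial vector.*

*Proof.* Let
$$
f(x)=\tfrac12x^\intercal Ax-\tfrac12\|x_+\|^2+\tfrac12\|x_-\|^2-b^\intercal x .
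$$
Then $\nabla f(x)=F(x)-\Omega x$, and this gradient is $L$-Lipschitz continuous. The function
$$
\Psi(x,y)=f(x)-f(y)-\tfrac\alpha2\|x-y\|^2+x^\intercal\Omega y
$$
is therefore strongly concave in each variable separately, with modulus $\alpha-L$. Its partial gradients are
$$
\nabla_x\Psi=F(x)-P_1(x-y),\qquad \nabla_y\Psi=-F(y)-P_2(x-y).
$$

Put $y^{(k)}=T_1(x^{(k)})$ and $\Psi_k=\Psi(x^{(k)},y^{(k)})$. The first half-step says that $x^{(k)}$ maximizes $\Psi(\cdot,y^{(k)})$. The second says that $y^{(k)}$ maximizes $\Psi(x^{(k+1)},\cdot)$. Hence
$$
\Psi_{k+1}\le\Psi(x^{(k+1)},y^{(k)})\le\Psi_k-\tfrac{\alpha-L}2\|x^{(k+1)}-x^{(k)}\|^2. \tag{5.2}
$$

Let $d^{(k)}=x^{(k)}-y^{(k)}=P_1^{-1}F(x^{(k)})$. The Lipschitz bound for $\nabla f$ and the identity $x^\intercal\Omega y=(x-y)^\intercal\Omega x$ give
$$
\Psi_k\ge\langle F(x^{(k)}),d^{(k)}\rangle-\tfrac{\alpha+L}2\|d^{(k)}\|^2=\tfrac{\alpha-L}2\|d^{(k)}\|^2. \tag{5.3}
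$$
By (5.2) and (5.3), $x^{(k+1)}-x^{(k)}\to0$ and $\{d^{(k)}\}$ is bounded. Since $x^{(k)}=\Phi^{-1}(b+P_1d^{(k)})$, the sequences $\{x^{(k)}\}$ and $\{y^{(k)}\}$ are bounded too.

Finally, $P_1+P_2=A-A^\intercal$ implies
$$
P_2(x^{(k+1)}-x^{(k)})=F(x^{(k)})-F(y^{(k)})-(P_1+P_2)d^{(k)}=\tilde\Phi(x^{(k)})-\tilde\Phi(y^{(k)}).
$$
The left-hand side tends to zero. By Theorem 3.1, $\tilde\Phi^{-1}$ is uniformly continuous on bounded sets, so $d^{(k)}\to0$. Thus $x^{(k)}\to\Phi^{-1}(b)$. $\square$

## 6. Conclusions

Unique solvability of the CCGAVE does not guarantee a one-step splitting that is stable for all right-hand sides, even when $B=I$ and explicit use of finitely many earlier iterates is allowed. The RTNMS method does solve our example, so its second half-step enlarges the class of problems it can treat stably. However, its convergent parameters lie in a proper algebraic set, and all parameters with $\rho<1$ are unstable for some $b$. Hence no sufficient condition that is open in the parameter matrices, as (1.3) is, can cover all uniquely solvable equations, whatever the number of steps.

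We have not tried to minimize the number of cones. We do not know whether a similar example exists with a Lipschitz continuous solution map.
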